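# Learning Monotone Log-Term DNF Formulas from Uniform Positive Examples: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakai and Maruoka proved that monotone disjunctive normal form formulas with at most $k$ terms ($k$-term MDNF) are learnable from uniformly distributed positive examples, in time polynomial in $n$, $2^k$, $1/\epsilon$ and $\ln(1/\delta)$, by a hypothesis in the same class that implies the target. We give a short elementary proof of this theorem. The algorithm draws one sample and finds each term of the hypothesis by a single scan of the variables, in an order dictated by one of the examples.

## 1 Introduction

The learnability of disjunctive normal form (DNF) formulas has been a central question since Valiant [11] introduced the PAC model. We consider a demanding form of it. The learner sees only uniformly distributed positive examples of a monotone formula with at most $k$ terms. It must produce a formula of the same kind that accepts no negative example and misses less than an $\epsilon$ fraction of the positive ones. Ohguro and Maruoka [8] gave a polynomial time algorithm for fixed $k$, and Sakai and Maruoka [9] gave one for $k=O(\log n)$.

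Later work has gone in other directions. Servedio [10] and Feldman [4] learn monotone formulas with many more terms. They use labelled examples and allow two-sided error measured over the whole cube, so that the constant $0$ is an acceptable hypothesis when all terms are long. From uniform positive examples, De, Diakonikolas and Servedio [3] treat general DNF in time $n^{O(\log(k/\epsilon))}$, and Liśkiewicz, Lutter and Reischuk [7] learn $k$-term DNF properly and with one-sided error for fixed $k$. None of these statements implies the theorem of [9].

In this paper we give a simpler proof of that theorem. As in [8, 9], we suppress terms by setting variables to $0$. The difficulty is to ensure that enough positive examples satisfy the resulting restriction. In [9] each variable is chosen by an approximate maximization, and most of the proof goes into a tradeoff between the probability lost and the number of terms suppressed, established for each of two stages. We instead let an example that satisfies exactly one term guide the restriction. Any variable that is $0$ in this example can be set to $0$ without harming that term, and the term alone keeps the restriction likely enough. Neither maximization nor a tradeoff is needed. Since all estimates come from one sample, the time bound is immediate.

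Several ingredients are known. The restriction technique comes from [8, 9], and Fact 4.3 below is a form of the bias estimate used there. Reducing a positive example to a term one variable at a time is the method of Valiant [11] and Angluin [1] for learning with queries. Examples that satisfy exactly one term are used in the query algorithms of Blum and Rudich [2] and Kushilevitz [6]. Our contribution is the guided scan, which needs no queries, and its analysis. The only result used without proof is Hoeffding's inequality.

Section 2 describes the model and the quantity that the algorithm estimates. Section 3 states the theorem and presents the algorithm with its idea. Section 4 proves correctness and the time bound.

## 2 Preliminaries

Let $X=\{x_1,\ldots,x_n\}$ be the set of variables. We identify a vector in $\{0,1\}^n$ with the set of variables to which it assigns $1$, and a monotone term with its set of variables. Thus a vector $u$ satisfies a term $t$ if and only if $t\subseteq u$. The class $k$-term MDNF consists of the disjunctions of at most $k$ monotone terms.

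The target $f$ is a member of this class that is not identically $0$. By deleting redundant terms we may assume that no term of $f$ contains another. A *positive example* is a vector that contains a term of $f$. Each call to the oracle POS() returns an independent, uniformly distributed positive example. Throughout, $v$ denotes such a random example.

**Definition 1** The class $k$-term MDNF is *learnable in time* $\tau(n,k,\epsilon,\delta)$ if there is an algorithm with oracle POS() that, for every target $f$ and all $\epsilon,\delta\in(0,1)$, on input $n,k,\epsilon,\delta$ halts within that time and outputs a formula $g$ in $k$-term MDNF which, with probability at least $1-\delta$, satisfies $g^{-1}(1)\subseteq f^{-1}(1)$ and $\Pr[g(v)=0]<\epsilon$.

This is the notion of learnability in [9].

The *weight* of a term $t$ is $w(t)=\Pr[t\subseteq v]$. For $A\subseteq X$, a term of $f$ *survives* $A$ if it is disjoint from $A$. Otherwise $A$ *suppresses* it. Put
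$$W(A)=\Pr[\,v\text{ contains a term of } f \text{ that survives }A\,].$$
Every term that survives $A$ has weight at most $W(A)$. If $W(A)>0$, then by the union bound one of them has weight at least $W(A)/k$.

**Lemma 2.1** *For every $A\subseteq X$, $\;W(A)=2^{|A|}\Pr[v\cap A=\emptyset]$.*

**Proof:** A vector $u$ contains a term that survives $A$ if and only if $u-A$ is a positive example. Each positive example disjoint from $A$ equals $u-A$ for exactly $2^{|A|}$ vectors $u$, all of which are positive. □

Given a sample $S$ of $m$ examples from POS(), counted with multiplicity, we therefore estimate $W(A)$ by
$$\widehat W(A)=\frac{2^{|A|}}{m}\,\bigl|\{u\in S : u\cap A=\emptyset\}\bigr|.$$
For $\gamma>0$, call $S$ *$\gamma$-accurate* if $|\widehat W(A)-W(A)|\le\gamma$ for all $A$ with $|A|\le k+1$.

**Lemma 2.2** *If $m\ge 4^{k+1}\gamma^{-2}\ln\bigl(2(n+1)^{k+1}/\delta\bigr)$, then $S$ is $\gamma$-accurate with probability at least $1-\delta$.*

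**Proof:** By Hoeffding's inequality [5], the mean of $m$ independent random variables with values in $[0,b]$ differs from its expectation by more than $\gamma$ with probability at most $2\exp(-2m\gamma^2/b^2)$. For $|A|\le k+1$, $\widehat W(A)$ is such a mean with $b=2^{k+1}$, and its expectation is $W(A)$ by Lemma 2.1. A union bound over the at most $(n+1)^{k+1}$ sets $A$ gives the claim. □

## 3 Results

We prove the following theorem.

**Theorem 3.1 (Sakai and Maruoka [9])** *The class $k$-term MDNF is learnable, in the sense of Definition 1, in time polynomial in $n$, $k$, $2^k$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Corollary 3.2** *For $k=O(\log n)$, the class $k$-term MDNF is learnable in the same sense in time polynomial in $n$, $1/\epsilon$ and $\ln(1/\delta)$.*

The whole algorithm is shown in Figure 1.

```
Algorithm LEARN
input: n, k, ε, δ
begin
    θ ← ε / (4k²);    γ ← θ / (k·2^(k+2));
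    m ← ⌈ 4^(k+1) · γ^(−2) · ln(2(n+1)^(k+1)/δ) ⌉;
    call POS() m times to obtain the sample S;
    call SCAN(u) for each u in S;
    output the disjunction g of the distinct terms returned
        (only the first k, should there be more)
end

procedure SCAN(u):
begin
    A ← ∅;  T ← ∅;
    for each variable x, taking those outside u first, do
        if Ŵ(A ∪ {x}) < θ then T ← T ∪ {x}
        else if Ŵ(A) − Ŵ(A ∪ {x}) > 2γ then A ← A ∪ {x};
    if Ŵ(A) ≥ 3kθ then return T else return nothing
end
```

*Figure 1: Algorithm LEARN and procedure SCAN*

The idea is as follows. The set $A$ holds the variables that have been set to $0$, and SCAN asks of each variable $x$ what would happen if it were set to $0$ too. If almost no weight would survive, $x$ is indispensable and goes into $T$. Otherwise, if the surviving weight would fall noticeably, $x$ goes into $A$. In the remaining case $x$ is skipped. Each variable put into $A$ suppresses a new term, so $A$ stays small enough for the estimates to be reliable.

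Suppose that $u$ satisfies only one term $t$, and that $t$ has large weight. The variables outside $u$ come first, and $t$ shows that none of them is indispensable. Hence $T$ lies inside $u$, where $t$ is the only term to be found. We do not know which examples are of this kind, so we try them all. The last line of SCAN ensures that the other examples do no harm.

## 4 Correctness

Theorem 3.1 follows from Lemma 4.1, which concerns the hypothesis, and Lemma 4.8, which bounds the running time. The parameters $\theta,\gamma,m$ are those of Figure 1. Note that $\theta<1$ and $\gamma\le\theta/8$.

**Lemma 4.1** *With probability at least $1-\delta$, every term of the output $g$ of LEARN is a term of $f$, and $\Pr[g(v)=0]<\epsilon$.*

We begin with two facts about $f$ alone.

**Fact 4.2** *For each term $t$ of $f$ there is a set $B_t$ of at most $k-1$ variables such that $t$ is the only term surviving $B_t$. Consequently $W(B_t)=w(t)$, and every positive example disjoint from $B_t$ contains $t$ and no other term of $f$.*

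**Proof:** From each of the other terms choose a variable outside $t$. This is possible because none of them is contained in $t$. □

**Fact 4.3** *If a term $t$ of $f$ survives $A$ and $x\in t$, then $W(A)-W(A\cup\{x\})\ge 2^{1-k}w(t)$.*

**Proof:** The difference is the probability that $v$ contains a term surviving $A$ but none surviving $A\cup\{x\}$. By Fact 4.2 this happens whenever $v\cap B_t=\emptyset$. By Lemma 2.1 the latter event has probability $2^{-|B_t|}W(B_t)\ge 2^{1-k}w(t)$. □

In Facts 4.4–4.7 we assume that $S$ is $\gamma$-accurate. During a call to SCAN the sets $A$ and $T$ only grow. They remain disjoint, since each variable is visited once.

**Fact 4.4** *Throughout any call to SCAN, $|A|\le k$. Hence every estimate that SCAN uses is within $\gamma$ of its true value.*

**Proof:** We show by induction that $A$ suppresses at least $|A|$ terms. This is true of $\emptyset$. If it is true of the current $A$, then $|A|\le k$, so both $\widehat W(A)$ and $\widehat W(A\cup\{x\})$ have error at most $\gamma$. Thus $x$ is added to $A$ only if $W(A)>W(A\cup\{x\})$, in which case it suppresses a new term. □

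**Fact 4.5** *In any call to SCAN the following hold.*

*(a) At the end of the loop, $T$ contains a term of $f$.*

*(b) If a term $t$ of $f$ with $w(t)\ge2\theta$ survives the current $A$ when a variable $x\notin t$ is visited, then $x$ is not put into $T$.*

**Proof:** (a) We have $\widehat W(\emptyset)=1$, and $x$ is added to $A$ only if $\widehat W(A\cup\{x\})\ge\theta$. So the final $A$ satisfies $W(A)\ge\theta-\gamma>\theta/2$, and some term $s$ with $w(s)>\theta/(2k)$ survives it. This term also survives all earlier values of $A$. When a variable $x\in s$ was visited, Fact 4.3 therefore gave
$$W(A)-W(A\cup\{x\})>\frac{\theta}{k2^k}=4\gamma .$$
The estimated difference then exceeded $2\gamma$, so $x$ was put into $T$ or into $A$. As $s$ survives the final $A$, it was put into $T$. Hence $s\subseteq T$.

(b) The term $t$ survives $A\cup\{x\}$, so $\widehat W(A\cup\{x\})\ge w(t)-\gamma\ge\theta$. □

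**Fact 4.6** *If SCAN returns $T$, then $T$ is a term of $f$.*

**Proof:** The final $A$ satisfies $W(A)\ge3k\theta-\gamma\ge2k\theta$, so some term $t$ with $w(t)\ge2\theta$ survives throughout the call. By Fact 4.5(b), $T\subseteq t$. By Fact 4.5(a), $T$ contains a term of $f$. Since no term of $f$ contains another, $T=t$. □

**Fact 4.7** *Every term $t$ of $f$ with $w(t)\ge\epsilon/k$ is returned by SCAN($u$) for some $u\in S$.*

**Proof:** Note that $w(t)\ge4k\theta$. Since $\widehat W(B_t)\ge w(t)-\gamma>0$, some $u\in S$ is disjoint from $B_t$. By Fact 4.2, $u$ contains $t$ and no other term of $f$.

Consider SCAN($u$). While the variables outside $u$ are being visited, $A$ is disjoint from $u$, so $t$ survives. By Fact 4.5(b) none of these variables is put into $T$. Hence $T\subseteq u$ at the end of the loop, and the term given by Fact 4.5(a) can only be $t$.

Since $t\subseteq T$, the term $t$ survives the final $A$, and so $\widehat W(A)\ge4k\theta-\gamma\ge3k\theta$. Thus $T$ is returned. By Fact 4.6 it is a term of $f$, and as it contains $t$, it equals $t$. □

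**Proof of Lemma 4.1:** By Lemma 2.2, $S$ is $\gamma$-accurate with probability at least $1-\delta$. Suppose that it is. By Fact 4.6 only terms of $f$ are returned, so there are at most $k$ of them and all appear in $g$. By Fact 4.7 each term of $f$ missing from $g$ has weight less than $\epsilon/k$. A positive example rejected by $g$ contains one of these at most $k$ missing terms. Hence $\Pr[g(v)=0]<\epsilon$. □

**Lemma 4.8** *LEARN always halts in time polynomial in $n$, $k$, $2^k$, $1/\epsilon$ and $\ln(1/\delta)$.*

**Proof:** The sample size is
$$m=O\bigl(16^k k^6\epsilon^{-2}\,(k\ln(n+1)+\ln(1/\delta))\bigr).$$
There are $m$ calls to SCAN. Each evaluates $\widehat W$ at most $2n+1$ times, and an evaluation is one pass over the $mn$ bits of $S$. The total is $O(m^2n^2)$ operations on numbers of polynomial length. □

This completes the proof of Theorem 3.1. Corollary 3.2 follows because $2^k$ is polynomial in $n$ when $k=O(\log n)$.
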